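# A Short Curvature-Free Convergence Proof for Adaptive Gradient Descent on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Suh, Wang, Bhattacharya and Ma proved that their line-search-free method RAdaGD attains the last-iterate rate $f(x_k)-f(x_\star)\le\mathcal O(1/k)$ for locally geodesically smooth, generalized geodesically convex functions. We give a short proof of their theorem, with the same constants and without comparison geometry. The main idea is to let the base point in the convexity inequality travel along the gradient step. One integration then gives the Euclidean distance estimate, whatever the curvature. As a consequence, the curvature bound can be deleted from the hypotheses, the parameters and the rate.

## 1 Introduction

We study the problem
$$\min_{x\in N}f(x),$$
where $N$ is a geodesically convex subset of a Riemannian manifold, and the iteration
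$$x_{k+1}=\exp_{x_k}(-s_k\operatorname{Grad}f(x_k)).$$
The method RAdaGD of Park et al. (2026), which extends the Euclidean method of Suh & Ma (2025), computes $s_k$ from the two latest iterates. Its main guarantee (Park et al., 2026, Theorem 4.1) is a rate of $\mathcal O(1/k)$ for the last function value and $\mathcal O(1/k^2)$ for the smallest squared gradient norm.

The original proof, the only one we know of, has two laborious parts.

(i) Distances are controlled by the comparison inequality of Zhang & Sra (2016), which rests on Toponogov's theorem and an estimate in hyperbolic trigonometry. This introduces a curvature factor $\zeta$ that must be bounded along the trajectory.

(ii) The increment of a Lyapunov function is expanded into five terms. The last is a quadratic form, whose sign is settled by two discriminant computations and a separate degenerate case.

We show that generalized geodesic convexity makes the comparison in (i) unnecessary, and that (ii) reduces to completing a square.

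### 1.1 Contributions

- We prove the main theorem of Park et al. (2026) from three short lemmas and one induction. The only geometric theorems used are the first variation formula and the Hopf–Rinow theorem.
- The new ingredient is Lemma 3.3, which gives the distance estimate with $\zeta=1$ on every manifold. The Lyapunov function and the co-coercivity argument come from earlier work, and we prove all that we need about them.
- Park et al. (2026) ask whether the extra factor $\mathcal O(\bar\zeta)$ in their rate is a price of adaptivity. Under their hypotheses it is not (Corollary 4.5).

## 2 Preliminaries

Earlier work is discussed in Appendix A. Throughout, $M$ is a complete finite-dimensional Riemannian manifold with distance $d$, and $\bar B_R$ is the closed ball of radius $R$ about $x_\star$. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

**Assumption 2.1.**

*(i) Any two points $x,y$ of $N\subseteq M$ are joined by exactly one geodesic segment in $N$, and it is minimizing. The logarithm $\log_xy$ and the parallel transport $\Gamma_x^y$ refer to this segment.*

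*(ii) The function $f:N\to\mathbb R$ is continuously differentiable and has a minimizer $x_\star$, with value $f_\star$.*

This is the setting of Park et al. (2026, Assumption 2.1) without the curvature bound. Item (i) spells out their requirement that $\exp$, $\log$ and $\Gamma$ be well defined through minimizing geodesics. Like their proofs, ours use it in the following form: along a geodesic $\gamma$ in $N$,
$$\log_{\gamma(a)}\gamma(b)=(b-a)\gamma'(a),\qquad \Gamma_{\gamma(a)}^{\gamma(b)}\gamma'(a)=\gamma'(b).\tag{1}$$

For such a geodesic and $y\in N$, the function $\phi(t)=\frac12d(\gamma(t),y)^2$ is locally Lipschitz. Wherever it is differentiable,
$$\phi'(t)=-\langle\gamma'(t),\log_{\gamma(t)}y\rangle.\tag{2}$$
Indeed, vary the minimizing segment from $y$ to $\gamma(t)$ by moving its endpoint along $\gamma$. The energy of the varied curve is a smooth majorant of $\phi$ that touches it at $t$. By the first variation formula, its derivative there is the right side of (2).

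## 3 Local geodesic smoothness & generalized geodesic convexity

The hypotheses on $f$ are those of Park et al. (2026).

**Definition 3.1.** *A number $L$ is a* smoothness parameter *of $f$ on $K\subseteq N$ if*
$$\|\Gamma_y^x\operatorname{Grad}f(y)-\operatorname{Grad}f(x)\|\le L\,d(x,y)\qquad\forall x,y\in K.$$
*The function is* locally geodesically smooth *if it has such a parameter on each compact set.*

A smoothness parameter on a ball presupposes that the ball lies in $N$, as in Park et al. (2026, Proposition 3.4).

**Definition 3.2.** *The function $f$ is* generalized geodesically convex *if, for all $x,y\in N$ and every base $z\in N$,*
$$f(y)\ge f(x)+\langle\Gamma_x^z\operatorname{Grad}f(x),\ \log_zy-\log_zx\rangle.\tag{3}$$

From now on Assumption 2.1 holds and $f$ has both properties.

### 3.1 Two consequences of the setup

The original proof estimates distances by taking $z=x$ in (3) and then comparing triangles. We use every point of the gradient step as a base.

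**Lemma 3.3 (Moving base).** *Let $g=\operatorname{Grad}f(x)$, and suppose that $\gamma(t)=\exp_x(-tg)$ lies in $N$ for $0\le t\le s$. Then for every $y\in N$,*
$$d(\gamma(s),y)^2\le d(x,y)^2-2s\,(f(x)-f(y))+s^2\|g\|^2.\tag{4}$$

*Proof.* Take $z=\gamma(t)$ in (3). By (1), $\Gamma_x^zg=-\gamma'(t)$ and $\log_zx=-t\gamma'(t)$. So by (2), for almost every $t$,
$$f(y)-f(x)\ge\langle-\gamma'(t),\ \log_{\gamma(t)}y+t\gamma'(t)\rangle=\phi'(t)-t\|g\|^2.$$
Integrate over $[0,s]$. $\square$

The second consequence is the known local co-coercivity inequality. Its proof is in Appendix B.

**Lemma 3.4.** *Let $L>0$ be a smoothness parameter on $\bar B_{3R}$. Then for $x,y\in\bar B_R$,*
$$f(x)-f(y)+\langle\Gamma_y^x\operatorname{Grad}f(y),\log_xy\rangle\ge\frac1{2L}\|\Gamma_y^x\operatorname{Grad}f(y)-\operatorname{Grad}f(x)\|^2.$$

## 4 Convergence analysis of RAdaGD

Write $g_k=\operatorname{Grad}f(x_k)$, $\delta_k=f(x_k)-f_\star$ and $d_k=d(x_k,x_\star)$.

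**Algorithm 1** (RAdaGD; Park et al., 2026). The inputs are $x_0\in N$, $s_0>0$ and positive sequences $A_k,B_k,\tilde B_k$ for $k\ge0$. Set $A_{-1}=0$. For $k=0,1,\dots$, compute
$$x_{k+1}=\exp_{x_k}(-s_kg_k),\qquad e_k=\Gamma_{x_{k+1}}^{x_k}g_{k+1}-g_k,$$
$$D_k=f(x_k)-f(x_{k+1})-s_k\langle g_k+e_k,g_k\rangle,\qquad L_{k+1}=\frac{\|e_k\|^2}{2D_k},$$
$$s_{k+1}=\min\Big\{r_k^ss_k,\ \frac{r_k^L}{L_{k+1}}\Big\},\tag{5}$$
where
$$r_k^s=\min\Big\{\frac{A_{k-1}+1}{A_k},\frac{A_k}{\tilde B_{k+1}}\Big\},\qquad 
r_k^L=\begin{cases}A_k/\tilde B_{k+1}&\text{if }s_k<1/L_{k+1},\\[2pt] \big(A_k/B_k+\tilde B_{k+1}/A_k\big)^{-1}&\text{otherwise.}\end{cases}$$

The first step size is chosen using an auxiliary point $\tilde x_0\ne x_0$ and the number
$$L_0=\frac{\|\Gamma_{\tilde x_0}^{x_0}\operatorname{Grad}f(\tilde x_0)-g_0\|}{d(x_0,\tilde x_0)},$$
which must be positive for $s_0$ to be defined.

**Theorem 4.1.** *Let $\alpha\in(0,1]$ and $c\ge1$. Run RAdaGD with*
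$$B_k=\alpha(k+1),\qquad\tilde B_k=B_k+c,\qquad A_k=B_k+1+c,\qquad s_0=\frac{rA_0}{L_0},$$
*where $r=(A_0/B_0+\tilde B_1/A_0)^{-1}$. Let $R\ge0$ satisfy $R^2\ge d_0^2+(B_0+1)s_0^2\|g_0\|^2$, and let $L$ be a smoothness parameter on $\bar B_{3R}\cup\bar B_{3d(\tilde x_0,x_\star)}$. Then for all $k\ge0$,*
$$f(x_k)-f_\star\le\frac{L}{2r}\,\frac{R^2}{\alpha(k+1)+1+c},\qquad
\min_{0\le i\le k}\|g_i\|^2\le\frac{2L^2}{r^2}\,\frac{R^2}{\alpha(k+1)(k+2)}.$$

To recover the original statement, suppose that the sectional curvature is at least $-\kappa^2$. Put $\zeta(\rho)=\kappa\rho\coth(\kappa\rho)\ge1$, read as $1$ when $\kappa\rho=0$. Theorem 4.1 of Park et al. (2026) is exactly the case
$$c=\bar\zeta:=\sup_{x\in N}\zeta(d(x,x_\star))<\infty,\qquad R^2=d_0^2+(B_0+\zeta(d_0))s_0^2\|g_0\|^2.$$

### 4.1 Proof for general $A_k$, $B_k$ and $\tilde B_k$

General parameters take no extra work. Assume that for some $r>0$ and all $k\ge0$,
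$$A_{k+1}\le A_k+1,\qquad\tilde B_{k+1}\le A_k,\qquad\frac{A_k}{B_k}+\frac{\tilde B_{k+1}}{A_k}\le\frac1r,\qquad s_0=\frac r{L_0}\max\Big\{A_0,\frac{\tilde B_1}{A_0}\Big\},\tag{6}$$
and that for all $k\ge1$,
$$\tilde B_k\ge B_k+1.\tag{7}$$
The conditions (6) are those of Park et al. (2026). In place of (7), they require $\tilde B_k\ge B_k+\zeta(d_k)$.

We first isolate what the step size rule achieves. The resulting inequality involves neither distances nor the minimizer. It is proved in Appendix C.1.

**Lemma 4.2.** *If the step from $x_k$ to $x_{k+1}$ stays in $N$ and $s_k,s_{k+1}>0$, then*
$$2A_ks_{k+1}\big(f(x_k)-f(x_{k+1})\big)+B_ks_k^2\|g_k\|^2\ \ge\ \tilde B_{k+1}s_{k+1}^2\|g_{k+1}\|^2+A_ks_ks_{k+1}\|g_k\|^2.$$

We measure the energy just before and just after a step:
$$E_k=d_k^2+2A_{k-1}s_k\delta_k+(B_k+1)s_k^2\|g_k\|^2,$$
$$W_k=d_{k+1}^2+2A_ks_{k+1}\delta_k+B_ks_k^2\|g_k\|^2.$$
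Here $W_k/2$ is the Lyapunov function of Suh & Ma (2025) and Park et al. (2026). Lemma 3.3 leads from $E_k$ to $W_k$, and Lemma 4.2 leads from $W_k$ to $E_{k+1}$. Set
$$w_k=(A_{k-1}+1)s_k-A_ks_{k+1},$$
which is nonnegative by (5).

**Proposition 4.3.** *Assume (6) and (7). Let $R^2\ge E_0$, and let $L\ge L_0$ be a smoothness parameter on $\bar B_{3R}$. Then every step stays in $N$, and for all $k\ge0$ we have $x_k\in\bar B_R$, $s_k\ge r/L$ and*
$$E_k-2w_k\delta_k\ \ge\ W_k\ \ge\ E_{k+1}+A_ks_ks_{k+1}\|g_k\|^2.\tag{8}$$

The proof is in Appendix C.2. The rates are read off from (8) in Appendix C.3.

**Theorem 4.4.** *Under the hypotheses of Proposition 4.3, the following hold for all $k\ge0$.*

*(i) The last iterate satisfies*
$$\delta_k\le\frac{LR^2}{2rA_k},\qquad\|g_k\|^2\le\frac{L^2R^2}{rA_k}.$$

*(ii) The best iterates satisfy*
$$\min_{0\le i\le k}\delta_i\le\frac{R^2}{2\sum_{i=0}^ks_i},\qquad\min_{0\le i\le k}\|g_i\|^2\le\frac{L^2R^2}{r^2\sum_{i=0}^kA_i}.$$

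*(iii) The iterates converge to a minimizer.*

Theorem 4.1 follows by checking (6), which we do in Appendix C.4. Theorem 4.4 also contains Theorem 4.5 of Park et al. (2026) for starting index $k_0=0$. Appendix C.5 treats $k_0>0$, where their choice of $L$ needs a correction.

### 4.2 Negatively curved spaces

Negative curvature needs no separate treatment. Corollaries 4.6 and 4.7 of Park et al. (2026) take $\tilde B_k-B_k$ to be a constant that is at least $1$, so both are cases of Theorem 4.4. Moreover, the parameters designed for flat space work on every manifold. Setting $\alpha=c=1$ in Theorem 4.1 gives $r=1/4$ and the following bound.

**Corollary 4.5.** *Run RAdaGD with $A_k=k+3$, $B_k=k+1$, $\tilde B_k=k+2$ and $s_0=3/(4L_0)$. Put $R^2=d_0^2+9\|g_0\|^2/(8L_0^2)$ and take $L$ as in Theorem 4.1. Then*
$$f(x_k)-f_\star\le\frac{2LR^2}{k+3}.$$

No bound on the curvature or on the diameter of $N$ is assumed, and the algorithm needs no estimate of $d_0$.

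## 5 Conclusion

The convergence of RAdaGD follows from an integrated convexity inequality, a completed square and co-coercivity. Curvature disappears because (3) is available at every base point. This is a strong hypothesis, and we make no claim for functions that are only geodesically convex. We also do not revisit the application of Park et al. (2026) to Gaussian variational inference, which uses a modified algorithm on an incomplete manifold.

# Appendix

## A Prior work and motivation

### A.1 Riemannian optimization

For geodesically convex functions, Zhang & Sra (2016) obtain (4) with a factor $\zeta$ on the last term. Inequality (4) itself is familiar in nonnegative curvature, where it follows from Toponogov's theorem; see Ansari-Önnestam & Malitsky (2025, equation (8)). In the language of Léger & Aubin-Frankowski (2023), it is cross-convexity for the cost $d^2/(2s)$. Shu et al. (2025) avoid curvature lower bounds for other methods on Hadamard manifolds, using quasilinearization.

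Generalized geodesics are due to Ambrosio et al. (2008), who choose a suitable fixed base to obtain Hilbert-type estimates for proximal steps. The Riemannian definition (3) is from Park et al. (2025). We are not aware of an earlier derivation of (4) from (3) in arbitrary curvature.

Lemma 3.4 is Proposition 3.4 of Park et al. (2026). Its proof is the classical one (Nesterov, 2004, Theorem 2.1.5), as carried to manifolds by Park et al. (2025) and localized by Suh & Ma (2025).

### A.2 Adaptive algorithms

This family of methods begins with Malitsky & Mishchenko (2020). Ansari-Önnestam & Malitsky (2025) extend that method to nonnegative curvature, with a best-iterate rate under ordinary geodesic convexity. The estimate $L_{k+1}$ appears in Li & Lan (2025). The Lyapunov function and the inductive lower bound on the steps come from Suh & Ma (2025), whose analysis also uses discriminants.

In Lemma 4.2 we expand the new gradient about the old one, as Malitsky & Mishchenko (2024) and Ansari-Önnestam & Malitsky (2025) do for their rules. Convergence of the iterates is proved by the argument of Opial (1967), in the form used by Malitsky & Mishchenko.

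## B Deferred proof for Section 3

*Proof of Lemma 3.4.* Put $g=\operatorname{Grad}f(x)$, $e=\Gamma_y^x\operatorname{Grad}f(y)-g$ and $\gamma(t)=\exp_x(te/L)$ for $0\le t\le1$. This geodesic has length $\|e\|/L\le d(x,y)\le2R$, so it stays in $\bar B_{3R}$. Smoothness gives
$$(f\circ\gamma)'(t)\le\frac{\langle g,e\rangle+t\|e\|^2}{L}.$$
Bound $f(\gamma(1))$ from below by (3) with base $x$, and from above by integration:
$$f(y)+\Big\langle g+e,\ \frac eL-\log_xy\Big\rangle\le f(\gamma(1))\le f(x)+\frac{\langle g,e\rangle}L+\frac{\|e\|^2}{2L}.$$
Rearranging gives the claim. $\square$

## C Deferred proofs for Section 4

### C.1 Proof of Lemma 4.2

Write $s=s_k$, $g=g_k$, $e=e_k$, and set
$$p=\frac{\tilde B_{k+1}}{A_k}s_{k+1},\qquad q=\frac{A_k}{B_k}s_{k+1},\qquad\lambda=s-p,\qquad m=\min\{\lambda,q\}.$$
Rule (5) gives $0\le\lambda\le s$. It also gives $s<1/L_{k+1}$ or $p+q\le1/L_{k+1}$, so that $p+m\le1/L_{k+1}$.

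Hence $2D_k\ge(p+m)\|e\|^2$. When $e=0$ this reads $D_k\ge0$, which is (3) with base $x_k$. By the definition of $D_k$,
$$\begin{aligned}2\big(f(x_k)-f(x_{k+1})\big)&\ge2s\langle g+e,g\rangle+(p+m)\|e\|^2\\&=p\|g+e\|^2+s\|g\|^2+\Big[\lambda\|g\|^2+2\lambda\langle g,e\rangle+m\|e\|^2\Big].\end{aligned}$$
The bracket equals $\lambda\|g+e\|^2$ if $m=\lambda$, and it is at least $-\lambda^2\|g\|^2/q$ if $m=q$. In both cases it is at least $-s^2\|g\|^2/q$. Multiply by $A_ks_{k+1}=qB_k$ and use $\|g+e\|=\|g_{k+1}\|$. $\square$

### C.2 Proof of Proposition 4.3

We show by induction that $E_k\le R^2$ and $s_k\ge r/L$, obtaining the other claims on the way. Both hold for $k=0$, since $A_0\ge\tilde B_1\ge1$. Suppose they hold for $k$.

*The step.* We have $d_k\le R$ and $s_k\|g_k\|\le R$, so the step stays in $\bar B_{2R}\subseteq N$. Lemma 3.3 with $y=x_\star$ gives
$$E_k\ge d_{k+1}^2+2(A_{k-1}+1)s_k\delta_k+B_ks_k^2\|g_k\|^2.$$
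This is the first inequality in (8), and it shows that $d_{k+1}\le R$.

*The step size.* Lemma 3.4 at $(x_k,x_{k+1})$ reads $D_k\ge\|e_k\|^2/(2L)$, so $0\le L_{k+1}\le L$. By (6), we have $r_k^L\ge r$, $r_0^ss_0=r/L_0$, and $r_k^s\ge1$ for $k\ge1$. Thus (5) gives $s_{k+1}\ge r/L$.

*The energy.* Add $d_{k+1}^2+2A_ks_{k+1}\delta_{k+1}$ to both sides of Lemma 4.2 and use (7). This gives the second inequality in (8), so $E_{k+1}\le E_k\le R^2$. $\square$

### C.3 Proof of Theorem 4.4

(i) We have $2A_k(r/L)\delta_k\le W_k\le R^2$. If $R>0$, then $x_\star$ is an interior minimizer and its gradient vanishes. Lemma 3.4 at $(x_k,x_\star)$ then gives $\|g_k\|^2\le2L\delta_k$. If $R=0$, then $E_k=0$ and so $g_k=0$.

(ii) Summing (8) gives
$$\frac{r^2}{L^2}\sum_{i=0}^kA_i\|g_i\|^2\le R^2,\qquad 2A_ks_{k+1}\delta_k+2\sum_{i=0}^kw_i\delta_i\le R^2.\tag{9}$$
Both bounds follow, because $A_ks_{k+1}+\sum_{i=0}^kw_i=\sum_{i=0}^ks_i$.

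(iii) Since $A_i\ge\tilde B_{i+1}\ge1$, (9) gives $\|g_k\|\to0$. The iterates lie in the compact ball $\bar B_R$. Their cluster points are critical, hence are minimizers by (3).

Lemma 3.3 holds for every $y$, so (8) remains true when distances are measured to any minimizer $y$. Therefore $d(x_k,y)^2+(E_k-d_k^2)$ is nonincreasing and converges. If $y,y'$ are cluster points, it follows that $d(x_k,y)^2-d(x_k,y')^2$ converges. Both $d(y,y')^2$ and $-d(y,y')^2$ are subsequential limits of this sequence, so $y=y'$. $\square$

### C.4 Proof of Theorem 4.1

We have $A_{k+1}-A_k=\alpha\le1$, $A_k-\tilde B_{k+1}=1-\alpha\ge0$ and $\tilde B_k-B_k=c\ge1$. The quantity
$$\frac{A_k}{B_k}+\frac{\tilde B_{k+1}}{A_k}=2+\frac{\alpha+c}{B_k}+\frac{(1-\alpha)(1+c)}{A_kB_k}$$
decreases in $k$ from the value $1/r$. Also $A_0\ge1\ge\tilde B_1/A_0$. So (6) and (7) hold.

The hypothesis on $R$ says that $R^2\ge E_0$. We have $L\ge L_0$ because $x_0$ and $\tilde x_0$ lie in the set on which $L$ is a smoothness parameter. Now apply Theorem 4.4 (i) and (ii), using
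$$\sum_{i=0}^kA_i\ge\sum_{i=0}^kB_i=\frac{\alpha(k+1)(k+2)}2.\qquad\square$$

### C.5 A later starting index

This subsection is not needed for Theorem 4.1. Theorem 4.5 and Corollary 4.8 of Park et al. (2026) allow the condition on $\tilde B_k$ to begin at an index $k_0\ge1$, with $R^2=W_{k_0-1}$.

Assume (6), assume (7) for $k\ge k_0$, and suppose that the first $k_0$ steps stay in $N$. Let $L$ be a smoothness parameter on $\bar B_{3R}$ such that
$$L\ge\max\{L_0,\dots,L_{k_0}\}.\tag{10}$$
As in Appendix C.2, rule (5) gives $s_k\ge r/L$ for $1\le k\le k_0$, and Lemma 4.2 gives $E_{k_0}\le W_{k_0-1}=R^2$. The induction can therefore start at $k_0$. Theorem 4.4 follows for $k\ge k_0$, with sums and minima starting at $k_0$. The only change is that the weights in the second inequality of (9) sum to an additional $2A_{k_0-1}s_{k_0}\ge0$.

Condition (10) is absent from the original statement, although the proof of Lemma 4.4 in Park et al. (2026) uses it. It cannot simply be dropped. On $\mathbb R$, take
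$$f(x)=\tfrac12x^2+\max\{x-1,0\}^2,\qquad x_0=2,\qquad\tilde x_0=0,$$
with the parameters of Corollary 4.5. Then $x_1=1/2$. For $k\ge1$ the step size is a constant $s\in(0,1/8]$, and $x_{k+1}=(1-s)x_k$.

As $k_0\to\infty$ we have $W_{k_0-1}\to0$, so $L=1$ is eventually a smoothness parameter on $\bar B_{3R}$. With this $L$, the bound $\delta_{k_0}\le LR^2/(2rA_{k_0})$ would imply $(1-s)^2\le4s(1+s)$ in the limit. This is false for $s\le1/8$.
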